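# SHARP LOCKING THRESHOLDS FOR A SPLINE DISCRETIZATION OF AN IDENTIFICATION PROBLEM IN ELECTROMYOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A motor unit can be located by fitting a curve of constant speed to potentials measured on the skin. Sproll and Schiela represent this curve by a cubic $C^1$ spline and enforce the speed constraint by an augmented Lagrangian method with an exactly integrated $H^1$ penalty. We determine how accurately this constraint can be met. For $C^1$ splines of fixed degree $d+1\ge2$ on $N$ freely chosen intervals that converge to a unit speed $H^2$ curve $u$, the smallest violation is $(c+o(1))N^{1-2d}$, with an explicit constant $c$ depending on $d$ and the curvature. On uniform meshes of size $h\to0$, with bounded multipliers and penalty parameters $\mu\to\infty$, we compute the $\Gamma$-limit of the subproblems. At the scale $\mu\sim h^{2-4d}$ it contains a spurious multiple of $\int|\ddot u|^{4d}$. We then study the method itself, with first-order multiplier updates and globally solved subproblems. On a fixed mesh its iterates become straight, whatever the data. If the objective is differentiable and no solution is straight, iterates with $h\to0$ and $\mu\to\infty$ approach the solution set in $H^2$ if and only if $\mu h^{4d-2}\to0$.

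**Key words.** augmented Lagrangian method, membrane locking, $\Gamma$-convergence, electromyography

**AMS subject classifications.** 49M41, 49J45, 65N30, 41A15

## 1. Introduction

When a muscle contracts, action potentials travel along the fibers of its motor units. Surface electromyography records the potential that they cause on the skin, and one would like to read off the course of the fibers from these records. Sproll and Schiela [13] model a motor unit by a curve $u$ and fit it to the data by regularized least squares. Since the signal has a fixed velocity, $u$ is constrained to have constant speed.

In [14] they solve this problem numerically. The curve is discretized by cubic Hermite elements, and the constraint is treated by an augmented Lagrangian method whose $H^1$ penalty is integrated exactly. They prove global convergence of the inner Newton iteration for a fixed multiplier and penalty parameter. In their experiment, the constraint violation decreases linearly during the outer iteration. How far can this decrease be continued?

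A polynomial curve of constant speed is straight, and by [6] the same holds for rational curves. Thus exact feasibility is incompatible with curvature. In structural mechanics the resulting artificial stiffness is called membrane locking [15]. For linear problems locking has a quantitative theory, cf., e.g., [1, 5, 7]. For geometrically nonlinear rods with Hermite elements, Meier, Popp and Wall [12] study it by counting constraints and by experiments. Bartels [2] avoids it by imposing the constraint only at the nodes. Bartels, Kovács and Schneider [3] add the midpoints and prove optimal error estimates. To our knowledge, neither the threshold at which the exactly integrated nonlinear penalty locks nor the limit problem at this threshold has been determined.

Related constructions appear in geometric design. There, planar polynomial curves of degree $d$ are known to approximate a circle with order $2d$ [11, 9, 8], and good approximants are obtained by factoring a polynomial such as $1+s^{2d}$. We use this idea for the tangent of $u$, and we prove that no spline in space can do asymptotically better. This gives the locking threshold with its exact constant for every degree. For the cubic elements of [14], unit speed and bounded multipliers, the subproblems with $\mu h^6\to\bar\mu$ converge to the identification problem with the additional term
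$$\frac{\bar\mu}{5600}\int_{-1}^1|\ddot u|^8\,\mathrm d\tau .$$
Our lower bound and limit theorem also cover the $L^2$ penalty, which is the membrane energy of a rod. We consider free ends and no twist.

The paper proceeds as follows. Section 2 states the problem and the algorithm. Section 3 gives lower bounds for the constraint violation, which do not depend on any algorithm. In Section 4 we construct splines that attain the bound for fixed degree. Section 5 treats the augmented Lagrangian method, and Section 6 works out the cubic case.

## 2. The Discretized Identification Problem

**2.1. Mathematical Setting.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_m$, $\langle\cdot,\cdot\rangle_m$ for the norm and scalar product of $H^m(-1,1)$. Dividing the curve by the conduction velocity only rescales the parameters, so we take this velocity to be $1$. Let
$$G(u):=|\dot u|^2-1,\qquad U:=\{u\in H^2(-1,1,\mathbb R^3):G(u)=0\}.$$
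We call $u$ *straight* if $\ddot u=0$. The identification problem is
$$\min_{u\in U}J(u):=J_1(u)+\frac{\alpha_1}2\|u-u_{ref}\|_0^2+\frac{\alpha_2}2\|\ddot u\|_0^2, \tag{2.1}$$
with $\alpha_1,\alpha_2>0$ and $u_{ref}\in L^2$. As in the subproblems [14, (3.1)], we omit the requirement that the curve stay inside the muscle.

Throughout, we assume that *$J_1$ is nonnegative and continuous on $C^1([-1,1],\mathbb R^3)$*. The misfit of [14] has this property for exact and for finite element impulse response functions, extended continuously to $\mathbb R^3$. It is Fréchet differentiable if these functions are $C^1$.

Let $J^*$ be the infimum in (2.1) and $S$ the set of solutions. Then
$$\|G(v_n)\|_0\to0,\ \ \limsup J(v_n)\le J^*\ \Longrightarrow\ \text{a subsequence converges in $H^2$ to some }u\in S. \tag{2.2}$$
Indeed, a subsequence converges weakly in $H^2$, and hence in $C^1$, to some $u\in U$. Lower semicontinuity gives $J(v_n)\to J(u)=J^*$. Thus $\|\ddot v_n\|_0\to\|\ddot u\|_0$, and the convergence is strong. In particular, $S$ is nonempty and compact. We also note that smooth curves are dense in $U$, as one sees by smoothing and normalizing $\dot u$.

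**2.2. Discretization and Algorithm.** Fix $d\ge1$. For a segmentation $\mathcal T$ of $[-1,1]$ with maximal interval length $h$, let
$$V(\mathcal T):=\{u\in C^1([-1,1],\mathbb R^3):u|_I\text{ has degree at most }d+1\text{ for all }I\in\mathcal T\}.$$
We write $V_h$ if $\mathcal T$ is uniform. In [14], $d=2$. For $m\in\{0,1\}$ we define
$$\mathcal L_m(u,\lambda,\mu):=J(u)+\langle\lambda,G(u)\rangle_m+\frac\mu2\|G(u)\|_m^2 .$$
For $\mu>0$ this function is coercive, so it has a minimizer in $V_h$. We study the following version of [14, Algorithm 1], without a stopping rule.

> **Algorithm 1.** Fix $\mu_0>0$ and $0<c_1<1<c_2$, independent of $h$. Let $\lambda_0=0$ and $u_0\in V_h$. For $j=0,1,\dots$:
>
> 1. Let $u_{j+1}$ be a global minimizer of $\mathcal L_1(\cdot,\lambda_j,\mu_j)$ in $V_h$.
> 2. If $\|G(u_{j+1})\|_1<c_1\|G(u_j)\|_1$, set $\lambda_{j+1}=\lambda_j+\mu_jG(u_{j+1})$ and $\mu_{j+1}=\mu_j$.
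> 3. Otherwise set $\lambda_{j+1}=\lambda_j$ and $\mu_{j+1}=c_2\mu_j$.

The multiplier update in [14] is defined by the least-squares system [14, (3.2)]. At a stationary point of the subproblem, and with test functions from $V_h$, the first-order update in step 2 solves that system.

Let $L_n$ be the monic Legendre polynomial of degree $n$ on $[-1,1]$. On an interval $I$, the smallest $L^2$ norm of a monic polynomial of degree $n$ is $\ell_n|I|^{n+1/2}$, and it is attained by the rescaled $L_n$. This constant and the others that we need are
$$\ell_n=\frac1{\sqrt{2n+1}\binom{2n}n},\qquad \gamma:=\sin\frac\pi{2d},\qquad K_m:=(2d)^m\,\ell_{2d-m}\,\gamma^{2d}. \tag{2.3}$$
For cubic splines, $K_1=1/\sqrt{2800}$ and $K_0=1/840$.

## 3. Lower Bounds for the Constraint Violation

On each interval, $\dot u$ is a polynomial of nearly constant length. We bound the rate at which it can turn in terms of the complex zeros of its squared length.

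**3.1. Turning of Polynomial Curves.** For a real polynomial $q\neq0$ and $s\in\mathbb R$, we set
$$\Phi_q(s):=\sum_{q(\zeta)=0,\ \operatorname{Im}\zeta>0}\frac{\operatorname{Im}\zeta}{|s-\zeta|^2},$$
counting multiplicities. The first lemma is a form of the classical majorant argument of Bernstein and Levin, cf. [10].

**LEMMA 3.1.**

(a) *If $q>0$ on $\mathbb R$, there is a complex polynomial $E$ of degree $\frac12\deg q$ with $|E|^2=q$ and $(\arg E)'=\Phi_q$ on $\mathbb R$.*

(b) *If $P:\mathbb R\to\mathbb R^3$ is a polynomial and $q=|P|^2$, then $|(P/|P|)'|\le\Phi_q$ wherever $q\ne0$.*

*Proof.* For (a), take a suitable multiple of $\prod(s-\zeta)$, where $\zeta$ runs over the zeros of $q$ in the upper half-plane. Then $\operatorname{Im}(E'/E)=\Phi_q$.

For (b), fix $s_0$ with $q(s_0)\neq0$. A real zero of $q$ is a common zero of the components of $P$. Dividing it out changes neither side of the inequality at $s_0$, so we may assume $q>0$ on $\mathbb R$. Choose orthonormal coordinates in which $P(s_0)$ is a positive multiple of $e_1$ and $(P/|P|)'(s_0)$ is a nonnegative multiple of $e_2$. Let $f=P_1+iP_2$, and normalize $E$ by $E(s_0)=f(s_0)$.

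The rational function $R=f/E$ has no pole in the closed lower half-plane or at infinity, and $|R|\le1$ on $\mathbb R$. Hence $\operatorname{Re}R(s_0-iy)\le1=R(s_0)$ for $y>0$. Differentiation at $y=0$ gives
$$0\ge\operatorname{Im}R'(s_0)=\operatorname{Im}\frac{f'}f(s_0)-\operatorname{Im}\frac{E'}E(s_0)=|(P/|P|)'(s_0)|-\Phi_q(s_0).\qquad∎$$

For nearly constant $q$, only the highest coefficient matters to leading order.

**LEMMA 3.2.** *Let $g$ be a real polynomial of degree at most $2d$ whose coefficient of $s^{2d}$ is $a\ge0$. Let $\delta=\|g\|_{L^\infty(-1,1)}$. As $\delta\to0$, uniformly in $g$ and $s\in[-1,1]$,*
$$\Phi_{1+g}(s)=\gamma^{-1}a^{1/(2d)}+o(\delta^{1/(2d)}).$$
*If $\delta\le Ma$ for a fixed $M$, the remainder is $O(\delta^{1/d})$, and $1+g>0$ on $\mathbb R$ for small $\delta$.*

*Proof.* We may assume $\delta>0$. Let $\rho=\delta^{1/(2d)}$. All coefficients of $g$ are $O(\delta)$. Therefore $a/\delta$ is bounded, and the coefficients of
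$$z^{2d}\big(1+g(1/(\rho z))\big)$$
differ from those of $z^{2d}+a/\delta$ by $O(\rho)$. Let $z_1,\dots,z_{2d}$ be the zeros of the former polynomial. They are bounded, and the zeros of $1+g$ are the numbers $1/(\rho z_j)$ with $z_j\ne0$. Thus
$$\Phi_{1+g}(s)=\frac\rho2\sum_{j=1}^{2d}\frac{|\operatorname{Im}z_j|}{|1-s\rho z_j|^2}=\frac\rho2\sum_{j=1}^{2d}|\operatorname{Im}z_j|+O(\rho^2).$$
On bounded sets of monic polynomials, the zeros depend uniformly continuously on the coefficients. Hence
$$\frac12\sum_{j=1}^{2d}|\operatorname{Im}z_j|=\Big(\frac a\delta\Big)^{1/(2d)}\sum_{j=1}^d\sin\frac{(2j-1)\pi}{2d}+o(1)=\frac1\gamma\Big(\frac a\delta\Big)^{1/(2d)}+o(1).$$
If $a/\delta\ge1/M$, the zeros of $z^{2d}+a/\delta$ stay away from each other and from $\mathbb R$. They then move by $O(\rho)$ only and remain nonreal. ∎

**3.2. Curvature Forces a Violation.** For $u\in V(\mathcal T)$ let $a_I$ be the coefficient of $\tau^{2d}$ in $G(u)|_I$. It is the squared length of the highest coefficient of $\dot u|_I$, so $a_I\ge0$. We can now prove the basic inequality.

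**THEOREM 3.3.** *For each $\eta>0$ there is $\delta_0=\delta_0(d,\eta)>0$ with the following property. Let $\mathcal T$ be any segmentation, $m\in\{0,1\}$, and $u\in V(\mathcal T)$ with $\|G(u)\|_{L^\infty}\le\delta_0$. Then on every $I\in\mathcal T$*
$$\begin{aligned}K_m|I|^{2d-m+\frac12}\|\ddot u\|_{L^\infty(I)}^{2d}&\le(2d)^m\ell_{2d-m}|I|^{2d-m+\frac12}a_I+\eta\|G(u)^{(m)}\|_{L^2(I)}\\&\le(1+\eta)\|G(u)^{(m)}\|_{L^2(I)}.\end{aligned}\tag{3.1}$$
*In particular, if $\mathcal T$ is uniform,*
$$K_m\,h^{2d-m}\,\|\ddot u\|_{L^{4d}}^{2d}\le(1+\eta)\|G(u)\|_m. \tag{3.2}$$

*Proof.* Let $\tau_I$ be the midpoint of $I$ and $P(s)=\dot u(\tau_I+|I|s/2)$. Write $q=|P|^2=q(0)(1+g)$, and define $a$ and $\delta$ as in Lemma 3.2. If $\delta=0$, then $P$ is constant and there is nothing to prove.

As $\delta_0\to0$, we have $\delta\to0$ and $q\to1$ uniformly on $[-1,1]$. Moreover, $a$ and $q'$ are $O(\delta)$. Lemmas 3.1 and 3.2 give, on $[-1,1]$,
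$$|P'|\le|P|\,\Phi_q+\frac{|q'|}{2|P|}\le\gamma^{-1}a^{1/(2d)}+o(\delta^{1/(2d)}).$$
Hence $(\gamma|P'|)^{2d}\le q(0)a+o(\delta)$. By equivalence of norms on polynomials,
$$\delta\le C\|(q-1)^{(m)}\|_{L^2(-1,1)}=C(|I|/2)^{m-\frac12}\|G(u)^{(m)}\|_{L^2(I)}.$$
Since $\ddot u=2P'/|I|$ and $a_I=(2/|I|)^{2d}q(0)a$, the first inequality in (3.1) follows. The second holds because $G(u)^{(m)}|_I$ has degree at most $2d-m$, with highest coefficient $(2d)^ma_I$. Squaring and summing gives (3.2). ∎

**Variable Degrees.** Lemma 3.1 also yields an explicit bound when the degree is allowed to grow.

**PROPOSITION 3.4.** *Let $u\in C^1$ be a polynomial of degree at most $d_I+1$ on each $I\in\mathcal T$, where $d_I\ge1$. Let $n=\sum_Id_I$ and assume $\delta:=\|G(u)\|_{L^\infty}<1$. Then the total curvature $\Theta$ of $u$ satisfies $\Theta\le4\sum_Id_I\delta^{1/(2d_I)}$. In particular, $\delta\ge(\Theta/(4n))^{2n}$.*

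*Proof.* Define $q$ on $I$ as above. Write a zero of $q$ in the upper half-plane as $\zeta=(w+w^{-1})/2$ with $|w|>1$. The maximum principle in $|w|\geq1$ gives $1=|q(\zeta)-1|\le\delta|w|^{2d_I}$. Hence
$$\int_{-1}^1\frac{\operatorname{Im}\zeta}{|s-\zeta|^2}\,\mathrm ds=\arg\frac{\zeta-1}{\zeta+1}=2\arg\frac{w-1}{w+1}\le4\arctan\frac1{|w|}\le4\delta^{1/(2d_I)}.$$
There are at most $d_I$ such zeros, and Lemma 3.1(b) gives the claim. ∎

## 4. Splines with the Smallest Violation

We now show that the constants $K_m$ cannot be improved. As in [3], we interpolate the tangent and integrate. On each interval we first prescribe $G$ and then obtain the tangent by factorization, following the idea of [9, 8].

**4.1. A Nonlinear Interpolation Operator.** The polynomials
$$B_0(s):=L_{2d}(s)-L_{2d}(1),\qquad B_1(s):=2d\int_{-1}^sL_{2d-1}(\sigma)\,\mathrm d\sigma$$
are monic of degree $2d$ and vanish at $\pm1$.

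**LEMMA 4.1.** *Fix $m\in\{0,1\}$ and $M>0$. Let $T_\pm$ be unit vectors enclosing a sufficiently small angle $\theta$, and set $\hat a=(\gamma\theta/2)^{2d}$. Let $l$ be affine with $0\le l(\pm1)\le M\hat a$. Then there are a polynomial $P$ of degree at most $d$ and a number $a=(1+O(\theta))\hat a$ such that, on $[-1,1]$,*
$$P(\pm1)=\sqrt{1+l(\pm1)}\,T_\pm,\qquad|P|^2=1+aB_m+l,\qquad P'=\tfrac12(T_+-T_-)+O(\theta^2).$$

*Proof.* For $\theta=0$ take $P$ constant. Otherwise let $q=1+aB_m+l$ with $a\in[\hat a/2,2\hat a]$. By the second part of Lemma 3.2, $q>0$ on $\mathbb R$ and $\Phi_q=\gamma^{-1}a^{1/(2d)}+O(\theta^2)$ on $[-1,1]$.

The integral $\int_{-1}^1\Phi_q$ is continuous in $a$. It is smaller than $\theta$ at $a=\hat a/2$ and larger at $a=2\hat a$. Choose $a$ so that it equals $\theta$. Then $a=(1+O(\theta))\hat a$ and $\Phi_q=\theta/2+O(\theta^2)$.

Lemma 3.1(a) provides a polynomial $E=\sqrt q\,e^{i\phi}$ with $\phi'=\Phi_q$, and we can arrange $\phi(\pm1)=\pm\theta/2$. Identify the plane of $T_\pm$ with $\mathbb C$ so that $T_\pm=e^{\pm i\theta/2}$, and take $P=E$. Both $E'$ and $\frac12(T_+-T_-)$ equal $i\theta/2+O(\theta^2)$. ∎

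Let $u\in H^2$ with $\dot u\ne0$ everywhere. For $I\in\mathcal T$, let $T_\pm$ be the values of $\dot u/|\dot u|$ at the ends of $I$. Let $\theta_I$ be their angle and $\hat a_I=(\gamma\theta_I/2)^{2d}$. If all $\theta_I$ are small, we apply Lemma 4.1 on each interval, with the following choice of $l$:

- For $m=1$, we take $l=0$.
- For $m=0$, the value of $l$ at a node is $L_{2d}(1)$ times the minimum of $\hat a_I$ over the adjacent intervals.

The resulting polynomials join continuously. Their primitive with initial value $u(-1)$ is a spline $\Pi_mu\in V(\mathcal T)$.

Let $\psi_I$ be the Legendre polynomial of degree $2d-1$ on $I$ with mean square $1$ and positive highest coefficient. Rescaling Lemma 4.1 gives, on $I$,
$$\frac{\mathrm d^2}{\mathrm d\tau^2}\Pi_mu=\frac{T_+-T_-+O(\theta_I^2)}{|I|},\qquad\frac{\mathrm d}{\mathrm d\tau}G(\Pi_1u)=(1+O(\theta_I))\,K_1\frac{\theta_I^{2d}}{|I|}\,\psi_I, \tag{4.1}$$
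where the factor in front of $\psi_I$ is constant on $I$. Since $G(\Pi_1u)$ vanishes at the nodes,
$$\|G(\Pi_1u)\|_0\le h\,\big\|\tfrac{\mathrm d}{\mathrm d\tau}G(\Pi_1u)\big\|_0. \tag{4.2}$$

**LEMMA 4.2.** *Let $u\in U$, $m\in\{0,1\}$ and $h\to0$.*

(a) *We have $\|\Pi_mu-u\|_2\to0$. The error is $O(h)$ if $u\in C^3$.*

(b) *Let the segmentations be uniform and $\ddot u\in L^{4d}$. Then the step function $k_h:=\theta_I/h$ tends to $|\ddot u|$ in $L^{4d}$, and*
$$h^{m-2d}\|G(\Pi_mu)\|_m\to K_m\|\ddot u\|_{L^{4d}}^{2d}.$$

*Proof.* We have $\theta_I\le\int_I|\ddot u|\le|I|^{1/2}\|\ddot u\|_{L^2(I)}$, so $\Pi_mu$ is defined for small $h$. Let $\pi_h$ denote averaging over each interval. Then $(T_+-T_-)/|I|=\pi_h\ddot u$. By (4.1), the $L^2$ error of the second derivative is at most
$$\|\ddot u-\pi_h\ddot u\|_0+C\|\ddot u\|_0\max_I\theta_I.$$
This proves (a).

The convergence of $k_h$ follows from $2\sin(\theta_I/2)/h=|\pi_h\ddot u|$. For $m=1$, the second claim of (b) then follows from (4.1) and (4.2). For $m=0$ we have, on $I$ and in the local variable $s$,
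$$G(\Pi_0u)=\hat a_IL_{2d}(s)+O(\theta_I\hat a_I)+O\big(\max_{I'}|\hat a_I-\hat a_{I'}|\big),$$
where $I'$ runs over the neighbors of $I$. The first term has $L^2(-1,1)$ norm $K_0h^{2d}\|k_h^{2d}\|_0$. After extension by zero, $k_h^{2d}$ and its translates by $\pm h$ have the same limit in $L^2$. So the other two terms have norm $o(h^{2d})$. ∎

**4.2. Optimal Segmentations.** The next theorem shows that adapting the mesh changes only the norm in which the curvature is measured.

**THEOREM 4.3.** *Let $u\in U$ and $r=4d/(4d-1)$. If $\mathcal T_N$ has at most $N$ intervals and $v_N\in V(\mathcal T_N)$ converges uniformly to $u$, then*
$$\liminf_{N\to\infty}N^{2d-1}\|G(v_N)\|_1\ge K_1\|\ddot u\|_{L^r}^{2d}. \tag{4.3}$$
*For suitable $\mathcal T_N$ and $v_N$ with $v_N\to u$ in $H^2$, the limit exists and equality holds.*

*Proof.* We may pass to a subsequence along which the left side is a finite limit. Then $\|G(v_N)\|_{L^\infty}\to0$. By (3.1) and convexity,
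$$(1+o(1))\|G(v_N)\|_1^2\ge K_1^2\sum_I\Big(\int_I|\ddot v_N|^r\Big)^{4d-1}\ge K_1^2N^{2-4d}\|\ddot v_N\|_{L^r}^{4d}.$$
Thus $\ddot v_N$ is bounded in $L^r$ and converges weakly to $\ddot u$. This gives (4.3).

For equality, choose $N$ intervals on which $|\ddot u|^r+N^{-1/2}$ has equal integrals. Then $h=O(N^{-1/2})$, and $v_N:=\Pi_1u\to u$ in $H^2$. Hölder's inequality gives $\theta_I^{4d}/|I|\le(\int_I|\ddot u|^r)^{4d-1}$. By (4.1) and (4.2),
$$\|G(v_N)\|_1^2\le(1+o(1))K_1^2N^{2-4d}\big(\|\ddot u\|_{L^r}^r+2N^{-1/2}\big)^{4d-1}.\qquad∎$$

**4.3. Accuracy under a Feasibility Tolerance.** Cubic splines lose one order of accuracy well before they lock. To see this, consider the best error that is compatible with a tolerance $\varepsilon$:
$$e_h(\varepsilon):=\inf\{\|v-u\|_2:v\in V_h,\ \|G(v)\|_1\le\varepsilon\}.$$

**THEOREM 4.4.** *Let $d=2$, let $u\in U\cap C^4$ have nonconstant curvature, and set $\varepsilon_*=K_1\|\ddot u\|_{L^8}^4$. There are $c,C>0$ such that, as $h\to0$:*

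(a) $e_h(Ch^2)=O(h^2)$;

(b) $e_h(ch^2)\ge ch$ *for small $h$;*

(c) $e_h(\bar\varepsilon h^3)=O(h)$ *if $\bar\varepsilon>\varepsilon_*$;*

(d) $\liminf e_h(\bar\varepsilon h^3)>0$ *if $0\le\bar\varepsilon<\varepsilon_*$.*

*Proof.* For (a), use the Hermite interpolant and the local Lipschitz continuity of $G:H^2\to H^1$. Part (c) follows from Lemma 4.2. Part (d) follows from (3.2) and lower semicontinuity of the $L^8$ norm.

For (b), let $v\in V_h$. On each interval $G(v)'''=3(|\ddot v|^2)'$. An inverse estimate therefore gives
$$\|(1-\pi_h)|\ddot v|^2\|_{L^1}\le C'h^{-1}\|G(v)\|_1.$$
On the other hand, for small $h$ and some $c'>0$,
$$\|(1-\pi_h)|\ddot u|^2\|_{L^1}=\tfrac h4\|(|\ddot u|^2)'\|_{L^1}+o(h)\ge c'h.$$
Hence $c'h\le C'h^{-1}\|G(v)\|_1+2\|\ddot v-\ddot u\|_0\|\ddot v+\ddot u\|_0$, which implies (b). ∎

## 5. Consequences for the Augmented Lagrangian Method

In this section all segmentations are uniform. We first consider single subproblems and then the multipliers that Algorithm 1 generates.

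**5.1. The Limit of the Subproblems.** For $\bar\mu\in[0,\infty]$ and $u\in U$ we define, with the convention $0\cdot\infty=0$,
$$J^{\bar\mu}(u):=J(u)+\frac{\bar\mu}2K_m^2\int_{-1}^1|\ddot u|^{4d}\,\mathrm d\tau .$$
We extend $J^{\bar\mu}$ by $+\infty$ outside $U$, and the discrete functionals by $+\infty$ outside $V_h$. For sequential $\Gamma$-convergence we refer to [4].

**THEOREM 5.1.** *Let $m\in\{0,1\}$. As $h\to0$, assume*
$$\mu_h\to\infty,\qquad\|\lambda_h\|_m^2=o(\mu_h),\qquad\mu_hh^{4d-2m}\to\bar\mu\in[0,\infty].$$
*Then $\mathcal L_m(\cdot,\lambda_h,\mu_h)$ on $V_h$ $\Gamma$-converges to $J^{\bar\mu}$ with respect to weak $H^2$ convergence, with strongly convergent recovery sequences. Every sequence of global minimizers has a subsequence that converges strongly in $H^2$ to a minimizer of $J^{\bar\mu}$.*

*Proof.* The multiplier term is at most $o(1)(1+\mu_h\|G\|_m^2)$ in modulus. It therefore does not affect any of the following limits.

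Let $v_h\in V_h$ have bounded energy. Then $v_h$ is bounded in $H^2$ and $\|G(v_h)\|_0\to0$. A subsequence converges weakly in $H^2$ and strongly in $C^1$ to some $u\in U$. Thus $\|G(v_h)\|_{L^\infty}\to0$, and (3.2) gives
$$\mu_h\|G(v_h)\|_m^2\ge(1-o(1))\,\mu_hh^{4d-2m}K_m^2\int_{-1}^1|\ddot v_h|^{4d}\,\mathrm d\tau.$$
By weak lower semicontinuity, the lower limit of the energies is at least $J^{\bar\mu}(u)$.

Conversely, let $J^{\bar\mu}(u)<\infty$. If $\bar\mu=\infty$, then $u$ is straight and belongs to $V_h$. If $\bar\mu<\infty$ and $\ddot u\in L^{4d}$, then $\Pi_mu$ is a recovery sequence by Lemma 4.2. In the remaining case $\bar\mu=0$, and we use the density of smooth curves in $U$ and a diagonal sequence.

It follows that the minimal values converge and that weak limits of minimizers minimize $J^{\bar\mu}$. Each summand satisfies its own lower bound, so each summand converges. In particular, $\|\ddot v_h\|_0\to\|\ddot u\|_0$ along such a subsequence, and the convergence is strong. ∎

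For $m=0$ and $\lambda_h=0$, the penalty is the membrane energy of a rod whose thickness is proportional to $\mu^{-1/2}$. The critical thickness is thus of order $h^{2d}$.

**5.2. The Multipliers.** Theorem 5.1 does not apply to Algorithm 1 directly, because $\|\lambda_j\|_1^2$ need not be $o(\mu_j)$. We call a maximal run of indices with the same $\mu_j$ a *phase*, and we number the multiplier updates within a phase by $l=0,1,\dots$.

**LEMMA 5.2.** *There is a constant $C$, independent of $h$ and $j$, such that*
$$\|\lambda_j\|_1^2\le C\mu_j,\qquad\mu_j\|G(u_{j+1})\|_1^2\le C,\qquad J(u_{j+1})\le C.$$

*Proof.* Completing the square shows that, for every $v\in V_h$,
$$2\mu_jJ(u_{j+1})+\|\lambda_j+\mu_jG(u_{j+1})\|_1^2\le2\mu_jJ(v)+\|\lambda_j+\mu_jG(v)\|_1^2. \tag{5.1}$$
Take a fixed straight $v\in U$, and set $b=\sqrt{2J(v)}$ and $x_j=\|\lambda_j\|_1/\sqrt{\mu_j}$. By (5.1), an update increases $x_j$ by at most $b$, and
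$$\sqrt{\mu_j}\,\|G(u_{j+1})\|_1\le2x_j+b. \tag{5.2}$$

Suppose a phase starts with the value $x$. By (5.2) and the test in step 2, update number $l$ changes $x_j$ by at most $c_1^l(2x+b)$. Hence, throughout the phase and for every integer $i\ge0$,
$$x_j\le x+ib+\frac{c_1^i}{1-c_1}(2x+b).$$
Fix $i$ with $1+2c_1^i/(1-c_1)<\sqrt{c_2}$. At the end of a phase, $x_j$ is divided by $\sqrt{c_2}$. The starting values of consecutive phases thus satisfy $x^+\le\vartheta x+C$ with $\vartheta<1$. Since $x_0=0$, all $x_j$ are uniformly bounded. The other two bounds follow from (5.2) and (5.1). ∎

Next we separate the highest Legendre component from the rest. For $f\in H^1$ we define a step function $Af$ and a pair $Qf\in L^2\times L^2$ by
$$Af|_I:=\frac1h\int_I\dot f\,\psi_I\,\mathrm d\tau,\qquad Qf|_I:=\big(f,\ \dot f-(Af)\psi_I\big).$$
Then $\langle f,g\rangle_1=\langle Af,Ag\rangle_0+\langle Qf,Qg\rangle_0$.

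For $u\in V_h$ we have $AG(u)|_I=2d\,\ell_{2d-1}h^{2d-1}a_I\ge0$. Each $\lambda_j$ is a nonnegative combination of functions $G(u_i)$, so
$$A\lambda_j\ge0. \tag{5.3}$$
This sign prevents the multiplier from compensating the spurious energy. Moreover, as $\|G(u)\|_{L^\infty}\to0$, the first inequality in (3.1) gives
$$K_1h^{2d-1}\|\ddot u\|_{L^\infty(I)}^{2d}\le(AG(u)+e)|_I \tag{5.4}$$
for a step function $e\ge0$ with $\|e\|_0=o(\|G(u)\|_1)$. The remaining part of the multiplier is negligible.

**LEMMA 5.3.** *If $h\to0$ and $\mu_j\to\infty$, then $\|Q\lambda_j\|_0=o(\sqrt{\mu_j})$.*

*Proof.* Write $u=u_{j+1}$, $\lambda=\lambda_j$ and $\mu=\mu_j$. All $o$-terms are uniform as $h\to0$ and $\mu\to\infty$. By Lemma 5.2, $u$ is bounded in $H^2$ and $\|G(u)\|_{L^\infty}=o(1)$. Thus
$$\theta_I\le(1+o(1))\int_I|\ddot u|\le Ch^{1/2},$$
and $v:=\Pi_1u$ is defined.

By (4.1), $\|\ddot v\|_0\le(1+o(1))\|\ddot u\|_0$. The functions $\dot v$ and $\dot u$ differ by $o(1)$ at the nodes and vary by $O(h^{1/2})$ on each interval, so $\|v-u\|_{C^1}=o(1)$. Bounded subsets of $H^2$ are relatively compact in $C^1$, so $J_1$ is uniformly continuous on them in the $C^1$ norm. Hence $J(v)\le J(u)+o(1)$.

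From (4.1), (4.2) and (5.4) we obtain
$$0\le AG(v)\le AG(u)+\tilde e,\qquad\|\tilde e\|_0+\|QG(v)\|_0=o(\mu^{-1/2}).$$
By (5.3) and Lemma 5.2, this implies
$$\|A(\lambda+\mu G(v))\|_0^2\le\|A(\lambda+\mu G(u))\|_0^2+o(\mu).$$
Inserting $v$ into (5.1) now yields
$$\|Q(\lambda+\mu G(u))\|_0^2\le\|Q\lambda\|_0^2+o(\mu). \tag{5.5}$$

Let $y_j=\|Q\lambda_j\|_0/\sqrt{\mu_j}\le C$ and fix $\epsilon>0$. By (5.5), there is $R$ such that, for $h<1/R$ and $\mu_j>R$, an update increases $y_j$ by at most $\epsilon$. By Lemma 5.2 and the test in step 2, update number $l$ also increases it by at most $Cc_1^l$. The total increase in such a phase is therefore at most $\sigma(\epsilon):=\sum_l\min(\epsilon,Cc_1^l)$. After $k$ such phases,
$$y_j\le Cc_2^{-k/2}+\frac{\sigma(\epsilon)}{1-c_2^{-1/2}}.$$
Here $k\to\infty$ as $\mu_j\to\infty$, and $\sigma(\epsilon)\to0$ as $\epsilon\to0$. ∎

**5.3. The Locking Threshold.** We can now state the main result on the algorithm.

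**THEOREM 5.4.** *Consider Algorithm 1 on $V_h$.*

(a) *For fixed $h$, we have $\|\ddot u_j\|_{L^\infty}\to0$ as $j\to\infty$. If no solution of (2.1) is straight, there is $c>0$ with $\sup_j\mu_j\ge ch^{2-4d}$ for all small $h$.*

*Now let $h\to0$, and choose indices $j=j(h)$ with $\mu_j\to\infty$.*

(b) *If $\mu_jh^{4d-2}\to\infty$, then $\|\ddot u_{j+1}\|_{L^{4d}}\to0$.*

(c) *If $\mu_jh^{4d-2}\to0$, then $\operatorname{dist}_{H^2}(u_{j+1},S)\to0$.*

(d) *If $J$ is Fréchet differentiable on $H^2$ and no solution is straight, then the converse of (c) holds.*

*Proof.* (a) Either $\mu_j\to\infty$, or step 2 is taken for all large $j$. In both cases $\|G(u_j)\|_1\to0$, in the first by Lemma 5.2. So (3.1) gives the first claim.

For the second claim we may assume that $\mu_j=\mu$ for large $j$. Let $J_s$ be the minimum of $J$ over the straight curves in $U$. It is attained, so $J_s>J^*$, and there is a smooth $w\in U$ with $J(w)<J_s$. Compare $u_{j+1}$ with $v=\Pi_1w$ and let $j\to\infty$. The iterates are bounded and accumulate only at straight curves in $U$. Hence Lemma 5.2 gives
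$$J_s\le J(v)+C\sqrt\mu\,\|G(v)\|_1+\frac\mu2\|G(v)\|_1^2.$$
As $h\to0$, we have $J(v)\to J(w)$ and $\|G(v)\|_1=O(h^{2d-1})$. The claim follows.

For the other parts we write $\bar u_h=u_{j+1}$, $\lambda=\lambda_j$, $\mu=\mu_j$ and $\mathcal L=\mathcal L_1(\cdot,\lambda,\mu)$.

(b) Lemma 5.2 and (3.2) give, for small $h$,
$$\mu h^{4d-2}\|\ddot{\bar u}_h\|_{L^{4d}}^{4d}\le C. \tag{5.6}$$

(c) Theorem 5.1 with $\bar\mu=0$ and zero multipliers provides $v_h\in V_h$ with $J(v_h)\to J^*$ and $\mu\|G(v_h)\|_1^2\to0$. By Lemma 5.2, $\mathcal L(v_h)\to J^*$. By (5.3) and Lemmas 5.2 and 5.3,
$$\langle\lambda,G(\bar u_h)\rangle_1\ge\langle Q\lambda,QG(\bar u_h)\rangle_0=o(1).$$
Hence $J(\bar u_h)\le\mathcal L(\bar u_h)+o(1)\le J^*+o(1)$, and (2.2) applies to every subsequence.

(d) Suppose that the distance tends to zero but $\mu h^{4d-2}$ does not. Since $S$ is compact, along a subsequence $\bar u_h\to u\in S$ in $H^2$ and $\mu h^{4d-2}\to\bar\mu\in(0,\infty]$. As $u$ is not straight, (5.6) shows that $\bar\mu<\infty$ and
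$$0\ne f:=\sqrt{\bar\mu}\,K_1|\ddot u|^{2d}\in L^2.$$

We compare $u$ with curves of smaller curvature. Let $F$ solve $\dot F=(\ddot u\dot u^T-\dot u\ddot u^T)F$, where $F(-1)$ is a rotation taking $e_1$ to $\dot u(-1)$. Then $F$ is orthogonal and $Fe_1=\dot u$. The matrix $W=F^T\dot F\in L^2$ is skew-symmetric, and $|We_1|=|\ddot u|$. For $t>0$ define $u^t$ by
$$\dot F_t=tF_tW,\qquad F_t(-1)=F(-1),\qquad\dot u^t=F_te_1,\qquad u^t(-1)=u(-1).$$
Then $u^t\in U$, $u^1=u$ and $|\ddot u^t|=t|\ddot u|$. The Picard series for $F_t$ is a power series in $t$ that converges in $H^1$, so $t\mapsto u^t\in H^2$ is differentiable. Since $u\in S$,
$$J(u^t)-J(u)=o(|1-t|)\qquad\text{as }t\to1. \tag{5.7}$$

Let $\Lambda_h=A\lambda/\sqrt\mu$. These functions are nonnegative and bounded in $L^2$. Since $\ddot{\bar u}_h\to\ddot u$ in measure, (5.4) and dominated convergence show that $\min(\sqrt\mu\,AG(\bar u_h),f)\to f$ in $L^2$. With Lemma 5.3 we get
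$$\mathcal L(\bar u_h)\ge J(u)+\langle\Lambda_h,f\rangle_0+\tfrac12\|f\|_0^2-o(1).$$
Fix $t\in(0,1)$ and let $v=\Pi_1u^t$. By (4.1), (4.2) and Lemma 4.2, we have $\sqrt\mu\,AG(v)\to t^{2d}f$ and $\sqrt\mu\,QG(v)\to0$ in $L^2$. Thus
$$\mathcal L(v)=J(u^t)+t^{2d}\langle\Lambda_h,f\rangle_0+\tfrac12t^{4d}\|f\|_0^2+o(1).$$
Since $\mathcal L(\bar u_h)\le\mathcal L(v)$ and $\langle\Lambda_h,f\rangle_0\ge0$, we conclude that
$$J(u^t)-J(u)\ge\tfrac12(1-t^{4d})\|f\|_0^2 .$$
This contradicts (5.7). ∎

## 6. Example

For cubic splines the operator $\Pi_1$ is explicit. In suitable coordinates, the tangent on an interval with turning angle $\theta$ is
$$P(s)=\Big(\cos\tfrac\theta2+\beta(1-s^2),\ s\sin\tfrac\theta2,\ 0\Big),\qquad\tfrac45\beta^2+2\beta\cos\tfrac\theta2=\sin^2\tfrac\theta2,\quad\beta\ge0.$$
Indeed, $|P|^2-1=\beta^2(s^2-1)(s^2-\frac15)=\beta^2B_1(s)$.

Consider a circular arc with total curvature $\Theta$ and $N$ equal intervals. Then $\theta=\Theta/N$ and $\beta\sim\theta^2/8$, so
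$$\big\|\tfrac{\mathrm d}{\mathrm d\tau}G(\Pi_1u)\big\|_0=\sqrt{\tfrac{128}{175}}\,N\beta^2\sim\frac{\Theta^4}{20\sqrt{14}\,N^3}. \tag{6.1}$$
This is the optimal value in (4.3). By Hölder's inequality, the bound (4.3) is at least as large for any other curve of total curvature $\Theta$.

The computation in [14] uses $N=19$. For a quarter circle, both sides of (6.1) are then about $1.186\cdot10^{-5}$. To leading order, a feasibility tolerance of $10^{-8}$ requires about $200$ intervals for this curve. With $19$ intervals, the same tolerance permits a total curvature of only about $15$ degrees.

The reference motor unit of [14] turns by about $0.08$ radians, for which (6.1) is of order $10^{-10}$. Our results are therefore consistent with the good reconstruction reported there.

## 7. Conclusion

The convergence theorem of [14] for the inner iteration has no counterpart for the outer iteration on a fixed mesh when the solutions are curved. Any method that drives the exact constraint violation to zero on such a mesh straightens the curve. For cubic splines on uniform meshes, the smallest tolerance that allows convergence to a curve $u$ with $\ddot u\in L^8$ is asymptotically $h^3\|\ddot u\|_{L^8}^4/\sqrt{2800}$. Under the assumptions of Theorem 5.4, the exact condition on the penalty parameter is $\mu=o(h^{-6})$.

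A single equation per interval causes this behavior. The function $G(\Pi_1u)$ vanishes at the $2d$ Gauss–Lobatto points of each interval, which are the zeros of $B_1$. If the constraint is imposed only at these points, then (2.2) and Lemma 4.2(a) show that global discrete minimizers approach $S$ as $h\to0$. Imposing it at one more point per interval leaves only straight curves.

Some questions remain open. Theorem 5.4 assumes global minimization and the first-order update, and it would be useful to extend it to local solvers and projected multipliers. We have also not determined the analogue of Theorem 4.4 for higher degrees, where further intermediate regimes may occur.
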